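# A Short Proof of the Generalization Bound for Meta-learning with Inner-level Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The theoretical case for inverted regularization in meta-learning rests on a generalization bound of Wang *et al.* (CVPR 2023). Its known proof passes through the strong convexity of the meta-loss, a cited contraction theorem, and a special notion of stability under the replacement of $K+1$ samples. In this paper, we replace all three by one identity for the difference of two meta-gradients and an exchange of single samples. The proof is elementary and self-contained. It gives the original bound over its whole parameter range, and also a smaller bound that does not depend on the number of shots $K$.

## 1. Introduction

Model-Agnostic Meta-Learning (MAML) [5] trains an initialization that is adapted to each task at the inner level and evaluated at the outer level. Wang *et al.* [9] add the term $\frac{\delta}{2}\|w\|^2$ to the inner objective during training. Their main theorem bounds the generalization error by an explicit increasing function of $\delta$, which motivates the inverted choice $\delta<0$.

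Their proof extends the analysis of Fallah *et al.* [4], and we know of no other. It uses four lemmas, two of them imported, followed by a long perturbation calculation.

We give a proof with one lemma. The lemma compares two meta-gradients whose parameters, support data and query data may all differ. It shows that a single sample has little effect both on the trained model and on the gradient of the empirical loss. The generalization error is at most the product of these two effects, summed over the samples. This argument also removes the factor $K$ from the bound, as well as the assumption that the task distributions are non-atomic.

## 2. Related Work

**Stability.** Exchanging a training sample with a fresh one is the classical argument of Bousquet and Elisseeff [1]. Running SGD twice with the same indices is the method of Hardt *et al.* [8]. We use both ideas. Our telescoping sum with a sign-reversing exchange is also a known device, used for covariance formulas of Efron–Stein type, for example by Chatterjee [2]. Yang *et al.* [10] perturb single inner and outer samples in compositional optimization, where their bound has an additional term of square-root order.

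**Meta-learning.** Finn *et al.* [6] studied the smoothness and convexity of the MAML loss. They and [9] integrate the inner Jacobian along a segment to bound the Lipschitz constant of the inner step. Fallah *et al.* [4] introduced $(\gamma,K)$-uniform stability and obtained the rate $O(G^2(1+\alpha LK)/(\mu mn))$ for $\delta=0$. They treat large $K$ separately in an appendix; our comparisons of bounds refer only to the theorem of [9]. Chen *et al.* [3] and Guan *et al.* [7] study a different question, generalization in terms of the number of tasks.

## 3. Preliminary

We work in the setting of [4, 9]. Each of $m$ tasks has $n$ support samples and $n$ query samples, drawn from its distribution $\mathcal P_i$. The dataset $\mathcal S$ thus fills $mn$ *support slots* and $mn$ *query slots* with independent samples. The mean of the loss $\ell(w,z)$ over a list $\mathcal D$ is written $\hat{\mathcal L}(w,\mathcal D)$.

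An *episode* $\xi=(\mathcal D^{\rm in},\mathcal D^{\rm out})$ consists of a support list of length $K$, where $1\le K\le n$, and a query list. Its adapted parameter and meta-loss are

$$
U_\delta(w,\mathcal D^{\rm in})=(1-\alpha\delta)w-\alpha\nabla\hat{\mathcal L}(w,\mathcal D^{\rm in}),\qquad
\psi_\delta(w,\xi)=\hat{\mathcal L}\big(U_\delta(w,\mathcal D^{\rm in}),\mathcal D^{\rm out}\big).
$$

Let $\hat F_\delta(w,\mathcal S)$ be the average of $\psi_\delta(w,\xi)$ over all episodes formed from one task, $K$ distinct support slots of that task, and all of its query slots. Evaluation is unregularized, so the empirical and population losses are

$$
\hat F=\hat F_0,\qquad F(w)=\mathbb E_{\mathcal S}\hat F(w,\mathcal S).
$$

As usual, the losses are measurable and this expectation is finite.

The algorithm $\tilde{\mathcal A}$ starts from a fixed point $w^0$ of a closed convex set $\mathcal W\subseteq\mathbb R^d$. A random start independent of $\mathcal S$ is handled by conditioning. In round $t$, the algorithm draws $r$ tasks uniformly. From each it uniformly draws $K$ support slots and $b$ query slots, which gives episodes $\xi^t_1,\dots,\xi^t_r$. It then sets

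$$
w^{t+1}=\Pi_{\mathcal W}\Big(w^t-\frac{\beta_t}{r}\sum_{i=1}^r\nabla\psi_\delta(w^t,\xi_i^t)\Big), \tag{1}
$$

and its output is $\tilde{\mathcal A}(\mathcal S)=w^T$. The projection $\Pi_{\mathcal W}$ is included as in [4]. When the iterates stay in $\mathcal W$, as they implicitly do in [9], rule (1) is exactly their update (6), averaged over the sampled tasks.

The *share* of a support slot in an episode is the fraction of the support list drawn from that slot, and likewise for a query slot. The $mn$ slots of one type are sampled alike, and their shares sum to one. Hence

$$
\text{every slot has mean share } \frac1{mn}, \tag{2}
$$

both in the average defining $\hat F$ and, in expectation, over the episodes of one round.

## 4. Method

This section explains the two ideas of the proof.

**Comparing meta-gradients.** A meta-gradient is a product $Jg$ of the inner Jacobian and the query gradient. Earlier proofs [6, 9] split a difference of two such products at one of the two Jacobians and take norms. We split it at the *mean* Jacobian $A$ along the segment between the parameters. The same matrix $A$ also describes the movement of the adapted parameter. The leading term is therefore $AHA(w-w')$, where $H$ is a mean Hessian. Since $AHA$ is symmetric and positive definite, contraction can be read off from its eigenvalues.

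**Exchanging single samples.** The factor $K$ in [4, 9] comes from replacing a whole support batch at once. We replace one sample at a time and bound the Lipschitz constant of the resulting *change* in $\hat F$. This constant is $O(G/(mn))$ for every $K$, by the same comparison of meta-gradients.

## 5. Theoretical Analysis

We state the results here and prove them in the Appendix.

**Assumption 1.** *For every $z$, the function $\ell(\cdot,z)$ is twice differentiable and satisfies:*

1. *(Strong convexity and smoothness) $\mu I\preceq\nabla^2\ell(\cdot,z)\preceq LI$, with $\mu>0$;*
2. *(Lipschitz Hessian) $\nabla^2\ell(\cdot,z)$ is $\rho$-Lipschitz in operator norm;*
3. *(Bounded gradient) $\|\nabla\ell(\cdot,z)\|\le G$ at the points $w$, $U_\delta(w,\mathcal D)$ and $U_0(w,\mathcal D)$, for all $w\in\mathcal W$ and all support lists $\mathcal D$.*

Assumption 1 of [9] states the gradient bound without a domain, and their proof applies it at these three kinds of points. A bound on all of $\mathbb R^d$ would contradict strong convexity, and we make no use of that contradiction. The version above follows from theirs and is satisfiable (Appendix A.3). Their Assumption 2, on non-atomic distributions, is not needed.

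The parameter range is that of [9]:

$$
0<\alpha\le\frac1{2L},\qquad \delta<\frac1{2\alpha},\qquad \frac{\alpha\rho G}{\mu}<\Big(\frac12-\alpha L\Big)^2. \tag{3}
$$

We abbreviate

$$
p=1-\alpha L-\alpha\delta,\quad q=1-\alpha\mu-\alpha\delta,\quad
\lambda=\mu p^2-\alpha\rho G,\quad M=Lq^2+\alpha\rho G.
$$

By (3), $q\ge p>\frac12-\alpha L\ge0$, and so $0<\lambda\le M$.

### 5.1. Generalization Error

**Theorem 1** (generalization bound)**.** *Suppose that Assumption 1 and (3) hold, and that $0\le\beta_t\le1/M$. Then, for every $T$,*

$$
\Big|\mathbb E_{\tilde{\mathcal A},\mathcal S}\big[F(\tilde{\mathcal A}(\mathcal S))-\hat F(\tilde{\mathcal A}(\mathcal S),\mathcal S)\big]\Big|
\le\frac{2G^2\big(q+(1+q)\alpha L\big)}{mn\,\lambda}. \tag{4}
$$

*In particular, the generalization error is at most*

$$
\frac{2G^2(1+\alpha L)\big(q+(2+\alpha L-\alpha\delta)\alpha LK\big)}{mn}\Big(\frac1M+\frac1\lambda\Big). \tag{5}
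$$

Expression (5) is exactly the bound in Theorem 1 of [9]. It follows from (4) because $1+q\le2+\alpha L-\alpha\delta$ and $K\ge1$.

Table 1 lists what replaces each part of the earlier proof.

| Proof in the supplement of [9] | This proof |
|---|---|
| Lemmas 2 and 3 on the inner step and meta-loss, and perturbation estimates (14)–(21) | One identity, (6) below |
| Lemma 1, the contraction theorem cited from [8] | The eigenvalues of one symmetric matrix |
| Definitions 1 and 2, and Lemma 4 on $(\gamma,K)$-stability, cited from [4] | One telescoping sum |

Table 1. The ingredients of the two proofs.

### 5.2. Training Bias

The companion theorem of [9] also relies on their Lemma 3. Our lemma can take its place there too.

**Theorem 2** (training bias bound, from [9])**.** *Suppose that Assumption 1 and (3) hold. As in the proof in [9], suppose that the minimizers $w_0$ of $\hat F(\cdot,\mathcal S)$ and $w_\delta$ of $\hat F_\delta(\cdot,\mathcal S)$ over $\mathcal W$ are stationary points. With $\|w^*\|=\sup_{\mathcal S}\|w_0\|$,*

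$$
\mathbb E_{\mathcal S}\big[\hat F(w_\delta,\mathcal S)-\hat F(w_0,\mathcal S)\big]
\le\frac{\alpha^2\delta^2\big(\alpha\rho G+(1-\alpha\mu)^2L\big)\big(qL\|w^*\|+G\big)^2}{2\lambda^2}.
$$

## 6. Conclusion

The generalization bound for MAML with inner-level regularization follows from one comparison of meta-gradients, applied once to training and once to evaluation. Ordinary replace-one stability is enough, and the resulting bound does not depend on the number of shots.

## Appendix A. Theoretical Analysis

### A.1. Lemma

Put $c_{\rm in}=2(1+q)\alpha LG$ and $c_{\rm out}=2qG$.

**Lemma 1.** *Suppose that Assumption 1 and (3) hold. Let the episode $\xi'$ be obtained from $\xi$ by changing at most a fraction $x$ of the support list and a fraction $y$ of the query list. For any $w,w'\in\mathcal W$, there is a symmetric matrix $P$ with $\mu p^2I\preceq P\preceq Lq^2I$ such that*

$$
\big\|\nabla\psi_\delta(w,\xi)-\nabla\psi_\delta(w',\xi')-P(w-w')\big\|
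\le\alpha\rho G\|w-w'\|+c_{\rm in}x+c_{\rm out}y.
$$

*Proof.* Let $U=U_\delta(\cdot,\mathcal D^{\rm in})$ and $h=\hat{\mathcal L}(\cdot,\mathcal D^{\rm out})$. The Jacobian $J=(1-\alpha\delta)I-\alpha\nabla^2\hat{\mathcal L}(\cdot,\mathcal D^{\rm in})$ of $U$ is symmetric and $\alpha\rho$-Lipschitz, with $pI\preceq J\preceq qI$. Set $u=U(w)$ and $g=\nabla h(u)$, so that $\nabla\psi_\delta(w,\xi)=J(w)g$. Primes denote the same objects for $(w',\xi')$. Define

$$
A=\int_0^1J\big(w'+s(w-w')\big)\,ds,\qquad
H=\int_0^1\nabla^2h\big(u'+s(u-u')\big)\,ds,\qquad P=AHA.
$$

Since $v^\top Pv=(Av)^\top H(Av)$ and $p\|v\|\le\|Av\|\le q\|v\|$, the matrix $P$ has the stated bounds. The fundamental theorem of calculus gives

$$
u-u'=A(w-w')+(U-U')(w'),\qquad g-g'=H(u-u')+(\nabla h-\nabla h')(u').
$$

Adding and subtracting $A(g-g')$, we obtain

$$
\begin{aligned}
J(w)g-J'(w')g'-P(w-w')
={}&\big(J(w)-A\big)g+\big(A-J(w')\big)g'\\
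&+(J-J')(w')\,g'+AH\,(U-U')(w')\\
&+A\,(\nabla h-\nabla h')(u').
\end{aligned} \tag{6}
$$

We bound the three lines on the right, using $\|g\|,\|g'\|\le G$.

- Both $J(w)$ and $J(w')$ are within $\frac12\alpha\rho\|w-w'\|$ of the mean $A$. The first line therefore has norm at most $\alpha\rho G\|w-w'\|$.
- Unchanged support samples cancel, so $\|(J-J')(w')\|\le2\alpha Lx$ and $\|(U-U')(w')\|\le2\alpha Gx$. The second line has norm at most $2\alpha LGx+qL\cdot2\alpha Gx=c_{\rm in}x$.
- Unchanged query samples cancel, so the third line has norm at most $q\cdot2Gy=c_{\rm out}y$. □

### A.2. Main Results

#### A.2.1 Generalization Bound

*Proof of Theorem 1.*

**Step 1: the effect of one sample.** Let $\mathcal S$ and $\bar{\mathcal S}$ be any two datasets that agree outside slot $j$. Write $c_j$ for $c_{\rm in}$ or $c_{\rm out}$, according to the type of this slot.

Apply Lemma 1 with $w=w'$ and with $0$ in place of $\delta$, which (3) and Assumption 1 allow. Both constants are then at most $2G$, because $1-\alpha\mu\le1$ and $\alpha L\le\frac12$. Averaging over episodes with (2) bounds the gradient of the following difference on the convex set $\mathcal W$, and so

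$$
\hat F(\cdot,\mathcal S)-\hat F(\cdot,\bar{\mathcal S})\ \text{ is }\ \frac{2G}{mn}\text{-Lipschitz on }\mathcal W. \tag{7}
$$

Now run (1), with the given $\delta$, on both datasets using the same random slots. Let $e_t=\mathbb E_{\tilde{\mathcal A}}\|w^t-\bar w^t\|$. Since $\beta_tLq^2\le1$, every matrix $P$ from Lemma 1 satisfies $\|I-\beta_tP\|\le1-\beta_t\mu p^2$. Projection does not increase distances. Applying Lemma 1 to each of the $r$ episodes and averaging with (2) therefore gives

$$
e_{t+1}\le(1-\beta_t\mu p^2+\beta_t\alpha\rho G)\,e_t+\frac{\beta_tc_j}{mn}
=(1-\beta_t\lambda)\,e_t+\beta_t\lambda\cdot\frac{c_j}{\lambda mn}.
$$

The right side is a convex combination, and $e_0=0$. By induction,

$$
\mathbb E_{\tilde{\mathcal A}}\big\|\tilde{\mathcal A}(\mathcal S)-\tilde{\mathcal A}(\bar{\mathcal S})\big\|\le\frac{c_j}{\lambda mn}. \tag{8}
$$

**Step 2: summing over the samples.** Number the slots $1,\dots,2mn$, and let $\mathcal S'$ be an independent copy of $\mathcal S$. Let $\mathcal H_j$ take its first $j$ slots from $\mathcal S'$ and the rest from $\mathcal S$, and put $\Delta_j=\hat F(\cdot,\mathcal H_j)-\hat F(\cdot,\mathcal H_{j-1})$. Since $F=\mathbb E_{\mathcal S'}\hat F(\cdot,\mathcal S')$, telescoping gives

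$$
\mathbb E\big[F(\tilde{\mathcal A}(\mathcal S))-\hat F(\tilde{\mathcal A}(\mathcal S),\mathcal S)\big]=\sum_{j=1}^{2mn}\mathbb E\,\Delta_j(\tilde{\mathcal A}(\mathcal S)).
$$

These expectations exist because $\hat F(\cdot,\mathcal S)$ is $G$-Lipschitz on $\mathcal W$ and the steps in (1) are bounded.

Exchange the $j$-th samples of $\mathcal S$ and $\mathcal S'$. This preserves their joint law. It interchanges $\mathcal H_j$ and $\mathcal H_{j-1}$, so it turns $\Delta_j$ into $-\Delta_j$. It also turns $\mathcal S$ into a dataset $\mathcal S^{(j)}$ that agrees with $\mathcal S$ outside slot $j$. Hence, by (7) and (8),

$$
\big|\mathbb E\,\Delta_j(\tilde{\mathcal A}(\mathcal S))\big|
=\frac12\Big|\mathbb E\big[\Delta_j(\tilde{\mathcal A}(\mathcal S))-\Delta_j(\tilde{\mathcal A}(\mathcal S^{(j)}))\big]\Big|
\le\frac{G}{mn}\cdot\frac{c_j}{\lambda mn}.
$$

There are $mn$ slots of each type, so these bounds add up to $G(c_{\rm in}+c_{\rm out})/(\lambda mn)$. This is (4), and (5) follows as noted in Section 5.1. □

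#### A.2.2 Training Bias

*Proof of Theorem 2.* The argument is that of [9], with Lemma 1 supplying the constants. Fix $\mathcal S$ and average Lemma 1 over episodes with $x=y=0$. This shows that $\|\nabla\hat F_\delta(w)-\nabla\hat F_\delta(w')\|\ge\lambda\|w-w'\|$ on $\mathcal W$. With $0$ in place of $\delta$, it shows that $\nabla\hat F$ is $M_0$-Lipschitz, where $M_0=\alpha\rho G+(1-\alpha\mu)^2L$.

For one episode, with $J$ and $h$ as in Lemma 1 and $u_0=U_0(w,\mathcal D^{\rm in})$,

$$
\nabla\psi_\delta(w,\xi)-\nabla\psi_0(w,\xi)=J(w)\big(\nabla h(u_0-\alpha\delta w)-\nabla h(u_0)\big)-\alpha\delta\nabla h(u_0).
$$

This has norm at most $\alpha|\delta|(qL\|w\|+G)$. By stationarity,

$$
\lambda\|w_0-w_\delta\|\le\|\nabla\hat F_\delta(w_0)\|=\|\nabla\hat F_\delta(w_0)-\nabla\hat F(w_0)\|\le\alpha|\delta|\big(qL\|w^*\|+G\big).
$$

The theorem now follows from $\hat F(w_\delta)-\hat F(w_0)\le\frac12M_0\|w_\delta-w_0\|^2$. □

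### A.3. Further Analysis

**Dependence on $\delta$.** Since $q=p+\alpha(L-\mu)$, the bound (4) is a constant multiple of

$$
\frac{1+\alpha L+\kappa/p}{\mu p-\alpha\rho G/p},
$$

where $\kappa\ge0$ does not depend on $\delta$. This decreases in $p$, and so it increases in $\delta$. The smaller upper bound thus still favors inverted regularization.

**An example.** The hypotheses can be met, and the order $1/(mn)$ is attained for every $K$. Let $\ell(w,z)=\frac12(w-z)^2$, with $z$ uniform on $[-1,1]$ for every task, so that $\mu=L=1$ and $\rho=0$. Take $0<\alpha<\frac12$, $\delta<\frac1{2\alpha}$, $\beta_t=1/q^2$, and $\mathcal W=[-R,R]$ with $R=(1+\alpha)/q$. Then Assumption 1 and (3) hold, with $G$ depending only on $\alpha$ and $\delta$.

Let $X$ be the mean of all query samples minus $\alpha$ times the mean of all support samples. Rule (1) sets $qw^{t+1}$ equal to the same statistic of the sampled episodes, so $\mathbb E[w^T\mid\mathcal S]=X/q$ for $T\ge1$. Also, $F(w)-\hat F(w,\mathcal S)$ equals $(1-\alpha)wX$ plus a centered term that does not involve $w$. The generalization error is therefore exactly

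$$
\frac{1-\alpha}{q}\,\mathbb EX^2=\frac{(1-\alpha)(1+\alpha^2)}{3q\,mn}.
$$
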